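# THE COMPLEXITY OF DINI OPTIMALITY CONDITIONS AND MINIMAL SOLUTIONS IN POLYHEDRAL CONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of set optimization under the lower set relation induced by $\mathbb R^m_+$, for mappings whose graph is a bounded projection of a rational polyhedron. For every fixed $m\ge2$, checking the Dini condition of Han, Huang and Wen, which characterizes weak $l$-minimality, is NP-complete. Checking $l$-minimality with $n$ decision variables is complete for the class $\mathrm{coBH}_{2n}$ of the Boolean hierarchy, and it is $\Theta_2^p$-complete when $n$ is unrestricted. Improving a given point to a solution is $\mathrm{FP}^{\mathrm{NP}}$-complete, and an $l$-minimal solution can be found in polynomial time if and only if $\mathrm P=\mathrm{NP}$. For fixed $m$ and values in $[-1,1]^m$, we compute an $\varepsilon$-minimal solution in time $\varepsilon^{-(m-1)/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$. This exponent is optimal under the strong exponential time hypothesis.

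**Keywords.** Boolean hierarchy; Computational complexity; Dini directional derivative; Set optimization problem; Set scalarization function.

## 1. Introduction

In a set optimization problem, a decision is judged by the whole set of outcomes that it leaves available. A basic example is a two-stage linear program with several objectives, where the first decision determines which objective vectors can still be reached. The monograph [1] gives an account of the theory and its applications.

Much of this theory aims to carry the tools of convex optimization over to sets. Hernández and Rodríguez-Marín [2] and Ha [3] introduced scalarization functions that represent the lower set relation. Han, Huang and Wen [4] studied the negative values of Ha's function and used it to define a Dini derivative $F'(x,u)$. For cone-convex problems with compact values, they proved that nonnegativity of this derivative is equivalent to weak $l$-minimality. For $l$-minimality they obtained a sufficient condition. On the algorithmic side there are descent methods for finite-valued mappings [5, 6], a vectorization scheme [7], and finite algorithms for polyhedral convex problems [8, 9].

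These results raise three questions. Can the Dini condition be checked efficiently? Is there an equally simple characterization of $l$-minimal solutions? How expensive is it to compute a solution? To our knowledge, the complexity of these tasks has not been determined, even for polyhedral data.

We answer the three questions for the ordering cone $\mathbb R^m_+$ and for mappings whose graph is bounded and is given by rational linear inequalities with auxiliary variables. For each fixed number $m\ge2$ of objectives, the results are these.

(i) Checking either Dini condition of [4] is NP-complete, already with one decision variable (Theorem 4.2).

(ii) Checking $l$-minimality with $n$ decision variables is $\mathrm{coBH}_{2n}$-complete, so each variable adds two levels of the Boolean hierarchy. For unrestricted $n$ it is $\Theta^p_2$-complete (Theorem 4.3). Hence, unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable multiplier rule characterizes $l$-minimality.

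(iii) One linear program gives a weak $l$-minimal solution, but finding one that dominates a given point is $\mathrm{FP}^{\mathrm{NP}}$-complete (Theorem 4.4). An $l$-minimal solution can be found in polynomial time if and only if $\mathrm P=\mathrm{NP}$ (Theorem 4.5).

(iv) For values in $[-1,1]^m$, accuracy $\varepsilon$ can be reached in time $\varepsilon^{-(m-1)/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$. A smaller exponent would refute the strong exponential time hypothesis (Theorem 4.6).

The closest earlier results concern other problems. Containment and projection problems for polytopes are hard in growing dimension [10, 11]. Hard problems have been hidden in one or two continuous parameters in nonconvex programming [12, 13], parametric network flows [14] and bilevel programming [15]. Our reduction follows this idea and uses the sawtooth description of the parabola from [16, 17]. The upper bounds borrow the dimension reduction used for the nucleolus [18] and the nets of Dudley [19] and Bronshtein and Ivanov [20].

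Section 2 fixes the model and collects the cited tools. Section 3 constructs mappings with a prescribed scalarization function and shows how to estimate this function from finitely many distances. Section 4 proves the complexity results, and Section 5 concludes.

## 2. Preliminaries

Let $Y=\mathbb R^m$ carry the maximum norm, and put $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. For nonempty compact $A,B\subseteq Y$, write $A\le^lB$ if $B\subseteq A+K$, and $A\ll^lB$ if $B\subseteq A+\operatorname{int}K$. The oriented distance from $y$ to $-K$ is $\max_jy_j$. The scalarization function of [3, 4] is therefore

$$h_K(A,B)=\max_{b\in B}\min_{a\in A}\max_j\,(a_j-b_j)=\min\{\tau:B+\tau e\subseteq A+K\}.\tag{2.1}$$

It satisfies the triangle inequality. Moreover, $A\le^lB$ means $h_K(A,B)\le0$, and $A\ll^lB$ means $h_K(A,B)<0$.

**Definition 2.1.** An *instance* is a rational system $M_1x+M_2y+M_3z\le b$, with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and any number of auxiliary variables $z$, such that
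$$F(x)=\{y:M_1x+M_2y+M_3z\le b\text{ for some }z\}$$
has a nonempty bounded graph. We put $D=\{x:F(x)\ne\emptyset\}$. The instance is *normalized* if all values of $F$ lie in $[-1,1]^m$.

These requirements can be tested by linear programming. The mapping $F$ is $K$-convex on $D$ and has compact convex values. We study

$$\text{(SOP)}\qquad \min F(x),\quad x\in D,$$

and abbreviate $h(x,x')=h_K(F(x),F(x'))$. For $x_0\in D$, let
$$S(x_0)=\{x\in D:h(x,x_0)\le0\},\qquad \gamma(x_0)=-\min_{x\in D}h(x,x_0)\ge 0 .$$

**Definition 2.2.** A point $x_0\in D$ is called

(i) *weak $l$-minimal* if no $x\in D$ satisfies $F(x)\ll^lF(x_0)$, that is, if $\gamma(x_0)=0$;

(ii) *$l$-minimal* if $h(x_0,x)\le0$ for all $x\in S(x_0)$;

(iii) *$\varepsilon$-minimal* if $h(x_0,x)\le\varepsilon$ for all $x\in S(x_0)$.

Since the values are compact, (i) and (ii) agree with the notions in [4]. By the triangle inequality, (ii) implies (i). For $u\in D-x_0$, the Dini derivative of [4] is
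$$F'(x_0,u)=\lim_{t\downarrow0}t^{-1}h(x_0+tu,x_0).$$

Let $L$ be the binary length of the input, including the rational point $x_0$ when one is given. Rational data are called *short* if their length is bounded by a fixed polynomial in $L$. For $\xi$ in the unit simplex of $\mathbb R^m$ and $x\in D$, put
$$f_\xi(x)=\min\{\langle\xi,y\rangle:y\in F(x)\}.$$

**Lemma 2.1.** *There is a polynomial $p$ with the following property. If $\Xi$ is the finite set of rational points of the unit simplex of length at most $p(L)$, then*
$$h(x,x')=\max_{\xi\in\Xi}\big(f_\xi(x)-f_\xi(x')\big),\qquad x,x'\in D.\tag{2.2}$$
*Moreover, $D$ is defined by short inequalities, and on $D$ each $f_\xi$ with $\xi\in\Xi$ is a maximum of finitely many affine functions with short coefficients.*

*Proof.* By Farkas' lemma, a projection of a rational polyhedron is defined by the inequalities associated with the extreme rays of its projection cone. These are short by Cramer's rule. We apply this to $D$, to the epigraphs of the $f_\xi$, and to $\{(x,y):y\in F(x)+K\}$.

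The inequalities of the last set have the form $\langle\xi,y\rangle\ge\langle a,x\rangle+\beta$ with $\xi\ge0$. Scale every nonzero $\xi$ into the simplex and choose $p$ so that $\Xi$ contains all of them. Then
$$F(x)+K=\{y:\langle\xi,y\rangle\ge f_\xi(x)\text{ for all }\xi\in\Xi\},\qquad x\in D,$$
and (2.2) follows from (2.1). □

**Remark 2.1.** If $m=1$, or if $F$ is single-valued, then (2.2) holds with the $m$ unit vectors in place of $\Xi$. In these cases every task considered below reduces to linear programming.

Rational linear and convex quadratic programs can be solved exactly in polynomial time [21, 22]. We also need the following two results.

**Lemma 2.2.** [21, Sections 4.3, 6.4 and 6.5] *Count each oracle call as one step.*

*(i) Let a polyhedron in $\mathbb R^k$ be definable by rational inequalities, each of length at most $\ell$, and let it be given by a separation oracle. Then one can optimize a linear function over it, and find its affine hull, in time polynomial in $k$, $\ell$ and the length of the objective.*

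*(ii) Let a convex function $f:\mathbb R^k\to\mathbb R$ be given by an oracle that evaluates it to any requested accuracy. Then one can find $x$ with $f(x)\le\min_{\|x'\|_2\le R}f(x')+\varepsilon$ in time polynomial in $k$, $\log R$ and $\log(1/\varepsilon)$.*

**Lemma 2.3.** [23] *Given $a\in\mathbb Q^k$ and a positive integer $R$, one can find in polynomial time $\bar a\in\mathbb Z^k$ with $\|\bar a\|_\infty\le2^{4k^3}R^{k(k+2)}$ such that $\langle a,b\rangle$ and $\langle\bar a,b\rangle$ have the same sign for all $b\in\mathbb Z^k$ with $\|b\|_1<R$.*

The class $\mathrm{BH}_{2n}$ consists of the unions of $n$ differences of NP languages, and $\mathrm{coBH}_{2n}$ consists of their complements [24]. These classes increase strictly with $n$ unless the polynomial hierarchy collapses [25]. The class $\Theta_2^p$ consists of the languages decidable in polynomial time with nonadaptive NP queries. It is closed under complement. The class $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an NP oracle.

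We call a search problem *$\mathrm{FP}^{\mathrm{NP}}$-complete* if some function in $\mathrm{FP}^{\mathrm{NP}}$ solves it, and every function in $\mathrm{FP}^{\mathrm{NP}}$ can be computed in polynomial time with one call to any solver for it. Completeness of decision problems refers to polynomial many-one reductions.

A *formula* is a nonempty conjunction of nonempty clauses, none of which contains a variable twice. Thus every formula has a falsifying assignment. Put $\chi(\varphi)=1$ if $\varphi$ is satisfiable, and $\chi(\varphi)=0$ otherwise. The *strong exponential time hypothesis* (SETH) states that for every $a<1$ there is $w$ such that satisfiability of formulas with $N$ variables and clauses of size at most $w$ cannot be decided in time $O(2^{aN})$; see [26].

**Lemma 2.4.** *(i) [24, 27] Given formulas $\varphi_1,\psi_1,\dots,\varphi_n,\psi_n$, deciding whether $\chi(\varphi_i)=1$ and $\chi(\psi_i)=0$ for some $i$ is $\mathrm{BH}_{2n}$-complete for fixed $n$. It is $\Theta_2^p$-complete for unrestricted $n$.*

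*(ii) [28] Computing the lexicographically largest satisfying assignment of a formula, or reporting that there is none, is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

## 3. The Set Scalarization Function for Polyhedral Mappings

Fix $m\ge2$ and $q\ge1$, and put $d=m-1$ and $N=dq$. Let $Z$ be the polytope of all $v=(v_{jk})$, with $1\le j\le d$ and $0\le k\le q$, such that
$$0\le v_{j0}\le1,\qquad 0\le v_{jk}\le\min\{v_{j,k-1},\,2^{1-k}-v_{j,k-1}\}\quad(k\ge1).$$
For $t\in[0,1]^d$, let $v(t)\in Z$ be the point with $v_{j0}=t_j$ at which every $v_{jk}$ with $k\ge1$ equals its upper bound. Each coordinate of $v(t)$ is 1-Lipschitz in $t$.

We index $N$ Boolean variables by the pairs $(j,k)$ with $k\ge1$. To the positive and negative literal of such a variable we attach the affine functions
$$\lambda^+_{jk}(v)=2^q(v_{j,k-1}-v_{jk}),\qquad \lambda^-_{jk}(v)=2^q(2^{1-k}-v_{j,k-1}-v_{jk}).$$
The resulting map $\lambda:Z\to[0,2^q]^{2N}$ is $2^{q+1}$-Lipschitz for the maximum norms. We write $\lambda[t]=\lambda(v(t))$ and
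$$\pi(v)=-\sum_{j=1}^d\sum_{k=1}^q2^{-k}v_{jk}.$$

**Lemma 3.1.** *(i) For all $t$, $j$ and $k\ge1$, at least one of $\lambda^+_{jk}[t]$ and $\lambda^-_{jk}[t]$ is zero.*

*(ii) For every truth assignment there is $t$ such that $\lambda[t]$ is at least $1$ on true literals and is $0$ on false literals.*

*(iii) If $v\in Z$ and $t=(v_{j0})_j$, then $\pi(v)-\pi(v(t))\ge2^{-q}\|v-v(t)\|_\infty$.*

*Proof.* (i). This is immediate from the definition of $v(t)$.

(ii). Put $v_{jq}=2^{-q-1}$ and work backwards. Let $v_{j,k-1}=2^{1-k}-v_{jk}$ if the variable $(j,k)$ is true, and let $v_{j,k-1}=v_{jk}$ otherwise. By induction,
$$2^{-q-1}\le v_{jk}\le2^{-k}-2^{-q-1}.$$
Hence $v=v(t)$ for $t=(v_{j0})_j$. The false literal of $(j,k)$ has value $0$, and the true one has value $2^q(2^{1-k}-2v_{jk})\ge1$.

(iii). Fix $j$ and omit it from the notation. Put
$$\delta_k=\min\{v_{k-1},2^{1-k}-v_{k-1}\}-v_k\ge0,\qquad r_k=v_k(t)-v_k.$$
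Then $r_0=0$ and $|r_k-\delta_k|\le|r_{k-1}|$. It follows that $|r_k|\le\sum_{i\le k}\delta_i$ and $r_k\ge\delta_k-\sum_{i<k}\delta_i$. Therefore
$$\sum_{k=1}^q2^{-k}r_k\ge\sum_{i=1}^q\delta_i\Big(2^{-i}-\sum_{k=i+1}^q2^{-k}\Big)=2^{-q}\sum_{i=1}^q\delta_i\ge2^{-q}\max_k|r_k|.$$
Summing over $j$ gives the claim. □

**Theorem 3.1.** *Let $D\subseteq\mathbb R^n$ be a rational box. Let $G:D\times\mathbb R^{2N}\to\mathbb R$ be a function whose epigraph is given as a projection of a rational polyhedron. Let $\Lambda$ be a positive integer such that, for all $x\in D$, we have $|G(x,0)|\le\Lambda$ and $G(x,\cdot)$ is $\Lambda$-Lipschitz for the maximum norm. Then one can construct, in time polynomial in $m$, $q$ and the length of these data, a normalized instance with domain $D$ such that*
$$h(x,x')=\theta\max_{t\in[0,1]^d}\big(G(x,\lambda[t])-G(x',\lambda[t])\big),\qquad\theta=\frac1{2m^3\Lambda4^q}.\tag{3.1}$$

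*Proof.* Put
$$\iota(t)=\Big(t_1,\dots,t_d,-\sum_jt_j\Big),\qquad g(x,v)=\frac1{m^2}\Big(\pi(v)+\frac{G(x,\lambda(v))}{2\Lambda4^q}\Big).$$
For $x\in D$, define
$$F(x)=\big\{m^{-1}(\iota(t)+\tau e):\ v\in Z,\ t=(v_{j0})_j,\ g(x,v)\le\tau\le1\big\}.$$
This is a projection of a linear system of the required size. On $D\times Z$ we have $|\pi|\le d$ and $|G(x,\lambda(v))|\le\Lambda(1+2^q)$, so $|g|\le1$. Thus every $F(x)$ is a nonempty subset of $[-1,1]^m$.

The function $v\mapsto G(x,\lambda(v))/(2\Lambda4^q)$ is $2^{-q}$-Lipschitz. By Lemma 3.1 (iii), the point $v(t)$ minimizes $g(x,\cdot)$ among the points of $Z$ with $(v_{j0})_j=t$. Hence
$$F(x)=\big\{m^{-1}(\iota(t)+\tau e):\ t\in[0,1]^d,\ g(x,v(t))\le\tau\le1\big\}.\tag{3.2}$$

The function $t\mapsto g(x,v(t))$ is Lipschitz with constant $(d+1)/m^2=1/m$. Since the coordinates of $\iota(s)$ sum to zero, $\max_j\iota(s)_j\ge\|s\|_\infty/d$ for all $s\in\mathbb R^d$. So, for $b=m^{-1}(\iota(t)+\tau e)$ with $t\in[0,1]^d$,
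$$\min_{a\in F(x)}\max_j(a_j-b_j)=\frac1m\min_{t'\in[0,1]^d}\Big(\max_j\iota(t'-t)_j+g(x,v(t'))-\tau\Big)=\frac{g(x,v(t))-\tau}m.$$
Maximizing over $b\in F(x')$ gives (3.1). □

For a formula $\varphi$ in the $N$ variables, define the concave function
$$\sigma_\varphi(\lambda)=\min\Big\{1,\ \min_{C}\sum_{\ell\in C}\lambda_\ell\Big\},$$
where $C$ runs over the clauses of $\varphi$ and $\ell$ over the literals of $C$. We have $0\le\sigma_\varphi(\lambda[t])\le1$.

Let $\alpha(t)$ be the assignment that makes a variable true exactly when its positive literal has a positive value in $\lambda[t]$. By Lemma 3.1 (i),
$$\sigma_\varphi(\lambda[t])>0\ \Longrightarrow\ \alpha(t)\text{ satisfies }\varphi.\tag{3.3}$$
At the point $t$ that Lemma 3.1 (ii) attaches to an assignment, $\sigma_\varphi(\lambda[t])$ equals the truth value of $\varphi$. In applications we add unused variables so that their number is a multiple of $d$.

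**Proposition 3.1.** *Let $\varphi_1,\psi_1,\dots,\varphi_n,\psi_n$ be formulas in the $N$ variables with clauses of size at most $w$, and let $c\in\{0,\frac12\}$. Put $\theta=1/(4m^3nw4^q)$. One can construct in polynomial time a normalized instance with $D=[0,1]^n$ that has the following property. If no two satisfiable formulas in the list share a variable, then*
$$h(x,x')=\theta\sum_{i=1}^n\Big(c(x_i'-x_i)+\chi(\varphi_i)(x_i'-x_i)_++\chi(\psi_i)(x_i-x_i')_+\Big).\tag{3.4}$$

*Proof.* Apply Theorem 3.1 with $\Lambda=2nw$ to
$$G(x,\lambda)=-\sum_{i=1}^n\Big(cx_i+\min\{x_i,\sigma_{\varphi_i}(\lambda)\}+\min\{1-x_i,\sigma_{\psi_i}(\lambda)\}\Big),$$
which is a sum of maxima of affine functions.

For $a,a',\sigma\in[0,1]$, we have $\min\{a',\sigma\}-\min\{a,\sigma\}\le(a'-a)_+$, with equality at $\sigma=0$ or at $\sigma=1$. By (3.3), unsatisfiable formulas contribute nothing to (3.1). This proves the inequality $\le$ in (3.4).

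The truth values of the satisfiable formulas can be prescribed independently, because their variables are disjoint. Lemma 3.1 (ii) then gives a point $t$ at which equality holds in every term. □

The last result of this section serves the approximation algorithm. Let $0<\delta\le\frac12$. Choose a rational grid $Q$ on the boundary of $[-2,2]^m$ such that every boundary point is within Euclidean distance $\delta$ of $Q$ and $|Q|\le C_m\delta^{-(m-1)}$. Let $\rho_p(A)$ be the squared Euclidean distance from $p$ to $A+K$. The proof below adapts the argument of [19, 20].

**Proposition 3.2.** *Let $A,B\subseteq[-1,1]^m$ be nonempty compact convex sets with $B\le^lA$. Then*
$$h_K(A,B)\le\delta^2+\sum_{p\in Q}\big(\rho_p(A)-\rho_p(B)\big).$$

*Proof.* All summands are nonnegative. Also, $h_K(A,B)$ is at most the largest Euclidean distance from a point of $B$ to $A+K$.

Let $b\in B$ have distance $\eta>0$ from $A+K$. There is a Euclidean unit vector $\nu$ with $\langle y-b,\nu\rangle\le-\eta$ for all $y\in A+K$. The ray $b+s\nu$ meets the boundary of $[-2,2]^m$ at some $s\ge1$. Choose $p\in Q$ within distance $\delta$ of this point, and put $r=\langle p-b,\nu\rangle\ge\frac12$. Then
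$$\rho_p(A)\ge(r+\eta)^2\ge r^2+\eta,\qquad\rho_p(B)\le\|p-b\|_2^2\le r^2+\delta^2.$$
Hence $\eta\le\delta^2+\rho_p(A)-\rho_p(B)$. □

## 4. Dini Conditions and the Complexity of Set Optimization Problems

Consider the conditions
$$F'(x_0,u)\ge0\quad\text{for all }u\in D-x_0,\tag{4.1}$$
$$F'(x_0,u)>0\quad\text{for all }u\in(D-x_0)\setminus\{0\}.\tag{4.2}$$
By [4, Theorems 4.3 and 4.2], the first is equivalent to weak $l$-minimality and the second implies $l$-minimality. For $J\subseteq\Xi$, put
$$S_J=\{x\in D:f_\xi(x)\le f_\xi(x_0)\text{ for all }\xi\in J\}.$$
By (2.2), $S_J\supseteq S_\Xi=S(x_0)$.

**Lemma 4.1.** *For every instance and every $x_0\in D$:*

*(i) $\operatorname{aff}S(x_0)=x_0+\operatorname{span}\{u\in D-x_0:F'(x_0,u)\le0\}$. In particular, (4.2) is equivalent to $S(x_0)=\{x_0\}$.*

*(ii) There is $J\subseteq\Xi$ with $|J|\le n(n+1)$ and $\operatorname{aff}S_J=\operatorname{aff}S(x_0)$.*

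*Proof.* (i). By Lemma 2.1, the function $t\mapsto h(x_0+tu,x_0)$ is convex and piecewise linear on $[0,1]$, and it vanishes at $0$. So $F'(x_0,u)\le0$ if and only if $x_0+tu\in S(x_0)$ for some $t\in(0,1]$.

(ii). Start with $J=\emptyset$, and suppose that $V=\operatorname{aff}S_J$ differs from $\operatorname{aff}S(x_0)$. Then $S(x_0)$ has empty interior in $V$. Hence the interiors in $V$ of the finitely many convex sets $S_{J\cup\{\xi\}}$, $\xi\in\Xi$, have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. Adding the corresponding vectors to $J$ lowers $\dim S_J$. This can happen at most $n$ times. □

We first complete (4.2) to a necessary and sufficient condition.

**Theorem 4.1.** *For every instance, a point $x_0\in D$ is $l$-minimal if and only if $F(x_0)\le^lF(x)$ for all $x\in D$ such that*
$$x-x_0\in\operatorname{span}\{u\in D-x_0:F'(x_0,u)\le0\}.$$

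*Proof.* Let $V=\operatorname{aff}S(x_0)$. By Lemma 4.1 (i) and (2.2), the condition says that $x_0$ minimizes every $f_\xi$, $\xi\in\Xi$, on $D\cap V$. It is sufficient because $S(x_0)\subseteq D\cap V$.

Conversely, if $x_0$ is $l$-minimal, then each $f_\xi$ is constant on $S(x_0)$. A relative interior point of $S(x_0)$ is then a local minimizer of $f_\xi$ on $D\cap V$. By convexity it is a global one, and so is $x_0$. □

In Theorems 4.2–4.5, the upper bounds hold even when $m$ is part of the input. The lower bounds hold for each fixed $m\ge2$.

**Theorem 4.2.** *Deciding (4.1), given an instance and a point $x_0$, is NP-complete. The same is true of (4.2). Both problems are NP-hard already for $n=1$.*

*Proof.* Condition (4.1) says that the convex sets $\{x\in D:f_\xi(x)<f_\xi(x_0)\}$, $\xi\in\Xi$, have empty intersection. By Helly's theorem, this is witnessed by at most $n+1$ vectors $\xi$; compare the reduction for convex graphs in [7]. The witness is checked by one linear program, with a copy of $(y,z)$ for each $\xi$.

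By Lemma 4.1, condition (4.2) is witnessed by a set $J$ with $|J|\le n(n+1)$ and $S_J=\{x_0\}$. This too is checked by linear programming. So both problems are in NP.

Given a formula $\psi$, apply Proposition 3.1 with $n=1$, $c=\frac12$, $\psi_1=\psi$ and an unsatisfiable $\varphi_1$. Then
$$F'(0,u)=h(u,0)=\theta u\big(\chi(\psi)-\tfrac12\big),\qquad u\in[0,1].\tag{4.3}$$
Each of the two conditions therefore holds at $x_0=0$ exactly when $\psi$ is satisfiable. □

**Theorem 4.3.** *Deciding whether a given point of an instance is $l$-minimal is $\mathrm{coBH}_{2n}$-complete for each fixed $n\ge1$. It is $\Theta_2^p$-complete when $n$ is part of the input.*

*Proof.* Let $J$ range over the subsets of $\Xi$ with at most $n(n+1)$ elements. For $1\le r\le n$, consider the statements

- $U_r$: there are $J$ and $\xi\in\Xi$ with $\dim S_J\le r$ and $\min_{S_J}f_\xi<f_\xi(x_0)$;
- $W_r$: there is $J$ with $\dim S_J<r$.

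Both are NP statements, because $S_J$ is a projection of an explicit polyhedron of polynomial size. By Lemma 4.1 (ii), $W_r$ holds exactly when $\dim S(x_0)<r$. We claim that
$$x_0\text{ is not }l\text{-minimal}\iff U_r\text{ holds and }W_r\text{ fails for some }r\in\{1,\dots,n\}.\tag{4.4}$$

Suppose that $x_0$ is not $l$-minimal. Then some $f_\xi$ takes a value below $f_\xi(x_0)$ on $S(x_0)$, and $r=\dim S(x_0)$ is at least $1$. The set $J$ of Lemma 4.1 (ii) shows that $U_r$ holds, while $W_r$ fails.

Conversely, let $J$ and $\xi$ witness $U_r$, and let $W_r$ fail. Then $r\le\dim S(x_0)\le\dim S_J\le r$, so $S_J\subseteq\operatorname{aff}S(x_0)$. By Theorem 4.1, $x_0$ is not $l$-minimal. This proves (4.4), and with it both upper bounds.

For hardness, take formulas $\varphi_1,\psi_1,\dots,\varphi_n,\psi_n$ and rename their variables to make them disjoint. Proposition 3.1 with $c=0$ gives
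$$h(x,0)=\theta\sum_i\chi(\psi_i)x_i,\qquad h(0,x)=\theta\sum_i\chi(\varphi_i)x_i,\qquad x\in[0,1]^n.$$
The point $0$ fails to be $l$-minimal exactly when some $x$ makes the first sum zero and the second positive. This happens exactly when $\chi(\varphi_i)=1$ and $\chi(\psi_i)=0$ for some $i$. Now apply Lemma 2.4 (i). □

**Corollary 4.1.** *Suppose that $\mathrm{NP}\ne\mathrm{coNP}$. Then, even for $m=2$ and $n=1$, $l$-minimality cannot be characterized by the existence of short multipliers that satisfy a condition checkable in polynomial time.*

*Proof.* Such a characterization would place a $\mathrm{coBH}_2$-complete, and hence coNP-hard, problem in NP. □

We turn to computing solutions. Any minimizer of $f_{e/m}$ on $D$ is weak $l$-minimal, so one linear program produces such a point. A descent method must in addition stay in $S(x_0)$.

**Theorem 4.4.** *Given an instance and $x_0\in D$, finding an $l$-minimal point in $S(x_0)$ is $\mathrm{FP}^{\mathrm{NP}}$-complete. The same is true of finding a weak $l$-minimal point in $S(x_0)$. Both problems are hard already for $n=1$.*

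*Proof.* It suffices to give an algorithm for the first problem and to prove hardness of the second.

*Step 1. One round of the algorithm.* Let $x\in S(x_0)$ be short. The polytope $S(x)$ is defined by short inequalities. An NP oracle gives a separation oracle for it: find a violated $\xi\in\Xi$ bit by bit, and then separate by linear programming. By Lemma 2.2 (i), we can compute $V=\operatorname{aff}S(x)$. Put
$$\omega(x')=\max_{\xi\in\Xi}\Big(f_\xi(x')-\min_{D\cap V}f_\xi\Big).$$
The epigraph of $\omega$ over $S(x)$ also has short inequalities and a separation oracle of the same kind. So we can compute a minimizer $x^+$ of $\omega$ on $S(x)$, and then $\dim S(x^+)$. Note that $S(x^+)\subseteq S(x)\subseteq S(x_0)$.

We claim that $x^+$ is $l$-minimal if $\dim S(x^+)=\dim S(x)$. On $S(x^+)$ we have $\omega\le\omega(x^+)$, so $\omega$ is constant there. Take a point $\bar x$ in the interior of $S(x^+)$ relative to $V$, and let $\xi$ attain the maximum in $\omega(\bar x)$. The convex function $f_\xi$ has a local maximum on $V$ at $\bar x$, so it is constant near $\bar x$ in $V$. Hence $\bar x$ minimizes $f_\xi$ on $D\cap V$, and $\omega(x^+)=\omega(\bar x)=0$. Thus $x^+$ minimizes every $f_\xi$ on $D\cap V\supseteq S(x^+)$, which proves the claim.

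*Step 2. Keeping the iterates short.* Repeating Step 1 could make the binary lengths grow too fast, so we round between rounds. Consider the affine functions defining $D$ and $S(x_0)$, together with all differences of two affine pieces of the same $f_\xi$. By Lemma 2.1, there is a short integer $R\ge2$, fixed once for all rounds, such that each of these functions has a positive multiple with an integer coefficient vector of $\ell_1$-norm less than $R$.

Apply Lemma 2.3 to $(x^+,1)$ and divide by the last coordinate, which is positive. We obtain a point $\tilde x$ whose length is bounded by a polynomial in $n$ and $\log R$, and at which all these functions have the same signs as at $x^+$.

In particular, $\tilde x\in S(x_0)$. The same inequalities of $D$, and the same pieces of each $f_\xi$, are active at $\tilde x$ and at $x^+$. So the tangent cone of $S(\tilde x)$ at $\tilde x$ equals that of $S(x^+)$ at $x^+$, and therefore $\dim S(\tilde x)=\dim S(x^+)$.

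The algorithm starts with $x=x_0$. It returns $x^+$ if the dimension does not drop, and otherwise continues from $\tilde x$. It stops within $n+1$ rounds.

*Step 3. Hardness.* Let $\varphi$ be a formula. Number the variables $1,\dots,N$, with the unused ones last, and put $\operatorname{val}(\alpha)=\sum_k2^{N-k}\alpha_k$. Define the convex function
$$s(\lambda)=2^{N+1}-2^N\sigma_\varphi(\lambda)-\sum_{k=1}^N2^{N-k}\min\{1,\lambda_k^+\},$$
and let $s^*=\min_ts(\lambda[t])$.

If $\sigma_\varphi(\lambda[t])=0$, then $s(\lambda[t])\ge2^N+1$. Otherwise $\alpha(t)$ satisfies $\varphi$ by (3.3), and $s(\lambda[t])\ge2^N-\operatorname{val}(\alpha(t))$. Together with Lemma 3.1 (ii), this gives $s^*=2^N+1$ if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, it gives $s^*=2^N-\operatorname{val}(\alpha^*)\ge1$, where $\alpha^*$ is the lexicographically largest satisfying assignment.

Let $M=2^N+2$ and $D=[0,M]$. Apply Theorem 3.1, with a suitable $\Lambda$ of polynomial length, to
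$$G(x,\lambda)=\max\{(M+1)s(\lambda)-x,\ Mx\}.$$
Then $h(x,0)=\theta\max\{-x,\,Mx-(M+1)s^*\}$. Hence every $x\in S(0)$ satisfies $x\le s^*+s^*/M<s^*+1$.

For $x\le s^*$, the first term in $G(x,\lambda[t])$ attains the maximum for every $t$. So $h(s^*,x)=\theta(x-s^*)<0$ whenever $x<s^*$. Every weak $l$-minimal point $x\in S(0)$ therefore satisfies $\lfloor x\rfloor=s^*$. Lemma 2.4 (ii) finishes the proof. □

**Theorem 4.5.** *An $l$-minimal solution of every instance can be found in polynomial time if and only if $\mathrm P=\mathrm{NP}$. This remains true for instances with $n=1$.*

*Proof.* If $\mathrm P=\mathrm{NP}$, find $x_0\in D$ by linear programming and use Theorem 4.4.

For the converse we use Selman's self-reduction argument [29]. Let $\varphi$ be a formula and let $\zeta$ be one of its variables. Construct the instance of Proposition 3.1 with $n=1$, $c=0$, $\varphi_1=\varphi\wedge\zeta$ and $\psi_1=\varphi\wedge\neg\zeta$. Let $x$ be any $(\theta/3)$-minimal point, for example an $l$-minimal one.

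If only $\varphi_1$ is satisfiable, then (3.4) gives $h(1,x)=0$ and $h(x,1)=\theta(1-x)$, so $x\ge\frac23$. In the same way, $x\le\frac13$ if only $\psi_1$ is satisfiable.

Replace $\varphi$ by $\varphi_1$ if $x>\frac12$, and by $\psi_1$ otherwise. This preserves satisfiability. After at most $N$ such steps every variable is fixed, and it remains to test one assignment. □

Finally, we determine the dependence on the accuracy. We assume that $1/\varepsilon$ is an integer and $\varepsilon\le\frac12$.

**Theorem 4.6.** *For normalized instances, consider the tasks of computing $\gamma(x_0)$ with error at most $\varepsilon$ and of finding an $\varepsilon$-minimal point.*

*(i) For fixed $m\ge2$, both tasks can be solved in time $\varepsilon^{-(m-1)/2}\,(L+\log(1/\varepsilon))^{O(1)}$.*

*(ii) Assume SETH. For fixed $m\ge2$ and $\beta<(m-1)/2$, neither task can be solved in time $\varepsilon^{-\beta}L^{O(1)}$, even for $n=1$.*

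*(iii) If $m$ is part of the input and $\mathrm P\ne\mathrm{NP}$, then neither task can be solved in time polynomial in $L$ and $1/\varepsilon$, even for $n=1$.*

*(iv) Let $m\ge2$, $D=[0,1]$ and $\varepsilon\le1/(48m^3)$. Suppose that a deterministic algorithm finds an $\varepsilon$-minimal point and accesses $F$ only through queries "is $y\in F(x)$?". Then it makes at least $(48m^3\varepsilon)^{-(m-1)/2}$ queries on some instance.*

*Proof.* (i). Take the grid $Q$ of Proposition 3.2 with $\delta^2=\varepsilon/2$. It has $O(\varepsilon^{-(m-1)/2})$ points, each of length $O(\log(1/\varepsilon))$.

For the first task, use quadratic programming to compute, for each $p\in Q$, a point $b_p\in F(x_0)$ with $\rho_p(\{b_p\})=\rho_p(F(x_0))$. Let $A$ be the convex hull of these points. Then $A\subseteq F(x_0)$ and $\rho_p(A)=\rho_p(F(x_0))$ for all $p\in Q$. Proposition 3.2 gives $h_K(A,F(x_0))\le\varepsilon$, and hence
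$$h_K(F(x),A)\le h(x,x_0)\le h_K(F(x),A)+\varepsilon,\qquad x\in D.$$
It remains to minimize $\tau$ over the polyhedron
$$\{(x,\tau):b_p+\tau e\in F(x)+K\text{ for all }p\in Q\}.$$
Each of its defining inequalities has length polynomial in $L+\log(1/\varepsilon)$, and one separation step costs $|Q|$ linear programs. Lemma 2.2 (i) gives the stated time.

For the second task, put $\Phi(x)=\sum_{p\in Q}\rho_p(F(x))$. By Proposition 3.2, every $x\in D$ with $\Phi(x)\le\min_D\Phi+\varepsilon/2$ is $\varepsilon$-minimal. Each summand is convex on $D$. By Lemma 2.1 and the boundedness of the values, the summands are $H$-Lipschitz for $\|\cdot\|_1$, where $H$ is a short integer. On $\mathbb R^n$, define the convex function
$$\tilde\Phi(x)=\sum_{p\in Q}\min_{x'\in D}\big(\rho_p(F(x'))+H\|x-x'\|_1\big)+|Q|H\min_{x'\in D}\|x-x'\|_1.$$
It agrees with $\Phi$ on $D$, and $\Phi(\bar x)\le\tilde\Phi(x)$ whenever $\bar x\in D$ is $\|\cdot\|_1$-nearest to $x$.

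To evaluate $\tilde\Phi$ to a requested accuracy, solve $|Q|+1$ convex quadratic programs and round each value before adding. Apply Lemma 2.2 (ii) with accuracy $\varepsilon/2$ on a ball of short radius containing $D$. Then pass to a nearest point of $D$ by linear programming.

(ii). Take a formula with $N=dq$ variables and clauses of size at most $w$. Put $\varepsilon=\theta/5$, where $\theta$ is as in Proposition 3.1 with $n=1$. Then
$$1/\varepsilon=20m^3w\,2^{2N/(m-1)}.$$
In the instance (4.3), $\gamma(0)$ equals $0$ if the formula is satisfiable and $\theta/2$ otherwise. So one call for the first task decides satisfiability. By the proof of Theorem 4.5, at most $N$ calls for the second task also decide it.

We may assume $\beta\ge0$. Either algorithm would decide satisfiability in time $2^{2\beta N/(m-1)}$ times a polynomial in the length of the formula, for every fixed $w$. This contradicts SETH.

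(iii). Use the same reductions with $q=1$ and $m=N+1$. Then $1/\varepsilon$ is polynomial in $N$.

(iv). Use Proposition 3.1 with $n=w=1$ and $c=0$. Choose the largest $q\ge1$ with $\theta\ge3\varepsilon$. Then $2^N\ge(48m^3\varepsilon)^{-(m-1)/2}$.

Run the algorithm on the instance in which both formulas are $\zeta\wedge\neg\zeta$, and suppose that it makes fewer than $2^N$ queries. Each $y$ has a unique representation $m^{-1}(\iota(t)+\tau e)$. By (3.2), the answer to a query therefore depends on $G$ only through one value $G(x,\lambda[t])$. Some assignment $\alpha$ differs from $\alpha(t)$ for all the points $t$ involved.

Let $\varphi_\alpha$ be the conjunction of the $N$ unit clauses that describe $\alpha$. By (3.3), replacing either formula by $\varphi_\alpha$ changes no answer. The algorithm thus returns the same $x$ on both modified instances. As in the proof of Theorem 4.5, one of them requires $x\ge\frac23$ and the other requires $x\le\frac13$, a contradiction. □

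## 5. Conclusions

For polyhedral convex set optimization ordered by $\mathbb R^m_+$, hardness begins at two objectives. The Dini conditions of [4] have short certificates, but deciding them is NP-complete. The complexity of $l$-minimality climbs the Boolean hierarchy with the number of decision variables, which shows that the difference between the two optimality theorems of [4] reflects a real obstruction. Unless $\mathrm P=\mathrm{NP}$, no descent method reaches the Dini condition exactly in polynomial time. For fixed $m$, minimizing one sum of squared distances gives an $\varepsilon$-minimal point of a normalized instance, with an exponent of $1/\varepsilon$ that is optimal under SETH.

The lower bounds apply to every class of cone-convex problems that contains the instances used here. The exact upper bounds rely on polyhedrality. The corresponding classification for second-order cone and semidefinite constraints is left open.
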